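\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{SW}{Stone--Weierstrass Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}

\title{A Short Proof of the Universal Approximation Theorem for Vector- and Hypercomplex-Valued Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One hidden layer suffices for a neural network to approximate continuous functions uniformly on a compact set. Valle, Vital, and Vieira established this property for networks over any non-degenerate algebra, with a split Tauber--Wiener activation function that tends to zero at one end of the real line. Their proof combines the multivariate theorem for real-valued networks, a representation lemma for linear functionals, and an asymptotic estimate that suppresses unwanted output components. This paper gives a short proof that needs none of the three. The unwanted components cancel exactly in a difference of two split exponentials, and the Stone--Weierstrass theorem completes the argument. The proof also shows that the limit condition on the activation function can be dropped.
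\end{abstract}

\section{Introduction}

A basic question about any family of neural networks is which functions its members can approximate. For real-valued multilayer perceptrons (MLPs), the answer emerged around 1990. Cybenko \cite{Cybenko}, Funahashi \cite{Funahashi}, and Hornik et al.\ \cite{HSW} showed that one hidden layer of sigmoid neurons is enough for every continuous function on a compact set. Leshno et al.\ then found that a continuous activation function has this property exactly when it is not a polynomial \cite{Leshno}. Chen and Chen worked with the class of all activation functions that succeed in one variable, called Tauber--Wiener functions, and proved that they succeed in several variables too \cite{Chen}.

The corresponding theory for hypercomplex-valued networks grew one algebra at a time. Arena et al.\ treated complex numbers and quaternions \cite{Arena97,Arena98}, and Buchholz and Sommer treated Clifford algebras \cite{Buchholz}. In 2024, Valle, Vital, and Vieira proved a single theorem for vector-valued neural networks (V-nets) over all non-degenerate algebras \cite[Theorem~1]{VVV}. Niemczynowicz and Kycia later gave a streamlined proof in tensor notation for algebras with an identity \cite{NK}.

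The difficulty peculiar to V-nets is that the components of a neuron share their weights. Once the weights are chosen to serve one component of the target function, the neuron also produces unwanted output in the other components. The proof in \cite{VVV} therefore has three parts. It applies the multivariate theorem for real-valued networks to each component of the target. It converts the resulting linear functionals into weights from the algebra through a representation lemma. Finally, it moves the biases of the unwanted components toward infinity and estimates a remainder, which requires the activation function to tend to zero at $-\infty$ or at $+\infty$. The proof in \cite{NK} also rests on the real-valued theorem and on a representation lemma.

This paper resolves the difficulty with one identity. If $\exp_\V$ applies the real exponential to each coordinate of a vector $y=\sum_\ell \eta_\ell\be_\ell$, then
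\[
\exp_\V\big(y+(\ln 2)\be_k\big)-\exp_\V(y)=\exp(\eta_k)\,\be_k.
\]
Only the $k$th component survives, and it is again an exponential. The classical Stone--Weierstrass argument for real-valued outputs \cite{DS,HSW,Ismailov} can then be carried out directly in the algebra. The resulting proof has no auxiliary lemma, quotes no theorem about neural networks, and works for every Tauber--Wiener function, whatever its behavior at infinity.

Section~\ref{sec:algebras} fixes the algebraic notation and states the Stone--Weierstrass theorem. The universal approximation theorem and its proof occupy Section~\ref{sec:uat}. Section~\ref{sec:examples} illustrates the argument in dimensions two and four, and Section~\ref{sec:conclusion} closes the paper. Appendix~\ref{sec:comparison} sets the new proof beside the original one.

\section{Non-Degenerate Algebras and Separation of Points}\label{sec:algebras}

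We adopt the setting and terminology of \cite{VVV}.

\begin{definition}[Algebra and Hypercomplex Algebra]
By an algebra we mean a finite-dimensional real vector space $\V$ with a bilinear product $(w,x)\mapsto wx\in\V$, which need not be commutative or associative. If the product has a two-sided identity, the algebra is called hypercomplex. We then write $\Hy$ for the algebra and $\boldsymbol{1}_\Hy$ for its identity.
\end{definition}

Fix a basis $\mathcal{E}=\{\be_0,\ldots,\be_{n-1}\}$ of $\V$, and let $\pi_0,\ldots,\pi_{n-1}:\V\to\R$ be the component projections, so that $x=\sum_k\pi_k(x)\be_k$. Distances are measured by $|x|=\big(\sum_k\pi_k(x)^2\big)^{1/2}$. For $\bw=(w_1,\ldots,w_N)$ and $\bx=(x_1,\ldots,x_N)$ in $\V^N$, put
\[
\bw\cdot\bx=\sum_{j=1}^N w_jx_j\in\V.
\]
This expression is real-linear, and hence continuous, in each of $\bw$ and $\bx$.

\begin{definition}[Non-degenerate Algebra \cite{VVV}]
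We call $\V$ non-degenerate with respect to $\mathcal{E}$ when each of the $n$ bilinear forms $(w,z)\mapsto\pi_k(wz)$ is non-degenerate. That is,
\begin{equation}\label{eq:nondeg}
\text{for each $k$ and each $z\in\V\setminus\{0\}$, some $w\in\V$ satisfies }\pi_k(wz)\neq0.
\end{equation}
\end{definition}

Condition \eqref{eq:nondeg} says that, for each $k$, the functions $x\mapsto\pi_k(wx)$ tell any two points of $\V$ apart. This is the kind of hypothesis required by the following textbook result \cite[Theorem~7.32]{Rudin}, the only theorem our proof quotes.

\begin{SW}
Let $K$ be a compact metric space, and let $\mathcal{A}$ be a vector space of continuous functions $K\to\R$ that contains the constants and is closed under pointwise multiplication. Suppose that, for any two distinct points of $K$, some member of $\mathcal{A}$ takes different values at them. Then every continuous function $K\to\R$ is a uniform limit of members of $\mathcal{A}$.
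\end{SW}

\section{A Short Proof of Universal Approximation for V-Nets}\label{sec:uat}

Three more definitions describe the activation functions and the networks that appear in the theorem.

\begin{definition}[Tauber--Wiener Function \cite{Chen}]
We say that $\psi:\R\to\R$ is a Tauber--Wiener function if, on every compact interval, every continuous real function can be approximated uniformly by finite sums
\begin{equation}\label{eq:TW}
g(t)=\sum_{i=1}^M\alpha_i\,\psi(\lambda_it+\theta_i),\qquad \alpha_i,\lambda_i,\theta_i\in\R.
\end{equation}
\end{definition}

\begin{definition}[Split Function]
Any function $g:\R\to\R$ induces a split function $g_\V:\V\to\V$, given by
\[
g_\V(y)=\sum_{k=0}^{n-1}g\big(\pi_k(y)\big)\be_k.
\]
\end{definition}

In particular, $\exp_\V$ is the component-wise exponential. It does not involve the product of $\V$.

\begin{definition}[V-MLP Network with One Hidden Layer]
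A vector-valued MLP (V-MLP) network with split activation function $\psi_\V$ is a map $\mathcal{N}:\V^N\to\V$ of the form
\begin{equation}\label{eq:network}
\mathcal{N}(\bx)=\sum_{i=1}^M\alpha_i\,\psi_\V(\bw_i\cdot\bx+b_i),\qquad M\in\mathbb{N},\quad \bw_i\in\V^N,\quad b_i\in\V.
\end{equation}
We write $\mathcal{H}_\V$ for the class of these networks with scalar output weights $\alpha_i\in\R$. When $\V=\Hy$ is hypercomplex, we write $\widetilde{\mathcal{H}}_\Hy$ for the class with output weights $\alpha_i\in\Hy$.
\end{definition}

Let $\mathcal{C}(K)$ be the space of continuous functions from a compact set $K\subset\V^N$ to $\V$. As in \cite{VVV}, a class of networks is called dense in $\mathcal{C}(K)$ if every $f\in\mathcal{C}(K)$ is a uniform limit on $K$ of networks from the class. Neither $\psi$ nor the networks are required to be continuous. The next statement is Theorem~1 of \cite{VVV}, without its hypothesis that $\psi$ tends to zero at $-\infty$ or at $+\infty$.

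\begin{theorem}\label{thm:main}
Suppose that $\psi$ is a Tauber--Wiener function and that $\V$ is non-degenerate with respect to $\mathcal{E}$. Then $\mathcal{H}_\V$ is dense in $\mathcal{C}(K)$ for every compact set $K\subset\V^N$. If $\V=\Hy$ is hypercomplex, the same holds for $\widetilde{\mathcal{H}}_\Hy$.
\end{theorem}

\begin{proof}
Let $\mathcal{S}$ be the set of functions $K\to\V$ that are uniform limits of networks from $\mathcal{H}_\V$. It is closed under uniform limits, and it is a real vector space because $\mathcal{H}_\V$ is one. We must show that $\mathcal{C}(K)\subset\mathcal{S}$.

\medskip\noindent
\emph{Step 1: The function $\bx\mapsto\exp_\V(\bw\cdot\bx+b)$ is in $\mathcal{S}$ for all $\bw\in\V^N$ and $b\in\V$.}
Take a compact interval $I$ containing all components of $\bw\cdot\bx+b$ for all $\bx\in K$. Given $\varepsilon>0$, choose $g$ of the form \eqref{eq:TW} with $|g-\exp|\le\varepsilon$ on $I$. With $u=\be_0+\cdots+\be_{n-1}$, comparing components gives
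\[
g_\V(\bw\cdot\bx+b)=\sum_{i=1}^M\alpha_i\,\psi_\V\big((\lambda_i\bw)\cdot\bx+(\lambda_ib+\theta_iu)\big).
\]
The right side is a network in $\mathcal{H}_\V$, and the left side is within $\sqrt{n}\,\varepsilon$ of $\exp_\V(\bw\cdot\bx+b)$ on $K$.

\medskip\noindent
\emph{Step 2: Isolating one component.}
Fix $k$, and define $E_{\bw}:K\to\R$ by $E_{\bw}(\bx)=\exp\big(\pi_k(\bw\cdot\bx)\big)$. Adding $(\ln2)\be_k$ to the argument of $\exp_\V$ doubles the $k$th component of its value and leaves the others unchanged. Hence
\begin{equation}\label{eq:key}
E_{\bw}(\bx)\,\be_k=\exp_\V\big(\bw\cdot\bx+(\ln2)\be_k\big)-\exp_\V(\bw\cdot\bx),
\end{equation}
and Step~1 gives $E_{\bw}\be_k\in\mathcal{S}$ for every $\bw\in\V^N$.

\medskip\noindent
\emph{Step 3: Applying the Stone--Weierstrass theorem.}
Since $E_{\boldsymbol{0}}=1$ and $E_{\bw}E_{\bw'}=E_{\bw+\bw'}$, the real span of the functions $E_{\bw}$ contains the constants and is closed under multiplication. It also separates points. Indeed, if $x_j\neq x_j'$, choose $w_j$ by \eqref{eq:nondeg} with $\pi_k\big(w_j(x_j-x_j')\big)\neq0$ and set the other entries of $\bw$ to zero; then $E_{\bw}(\bx)\neq E_{\bw}(\bx')$. Thus every continuous $h:K\to\R$ is a uniform limit of linear combinations of the $E_{\bw}$, and $h\be_k\in\mathcal{S}$ by Step~2. As $k$ was arbitrary, every $f\in\mathcal{C}(K)$ satisfies $f=\sum_k(\pi_k\circ f)\be_k\in\mathcal{S}$.

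\medskip
Finally, if $\V=\Hy$ is hypercomplex, then $\alpha y=(\alpha\boldsymbol{1}_\Hy)y$ for all $\alpha\in\R$ and $y\in\Hy$. Therefore $\widetilde{\mathcal{H}}_\Hy$ contains the dense class $\mathcal{H}_\V$.
\end{proof}

Steps~1 and~3 adapt a known argument for real-valued outputs. The density of exponentials of linear forms, obtained from the Stone--Weierstrass theorem, appears in the work of Diaconis and Shahshahani \cite{DS}, and Hornik et al.\ argue similarly with cosines \cite{HSW}. Ismailov combines exponentials with Tauber--Wiener functions for real-valued networks on locally convex spaces \cite[Theorems~2.1 and~2.2]{Ismailov}. The idea of selecting a component through the bias, and the last paragraph of the proof, come from \cite{VVV}, which builds on \cite{Arena97}. The contribution of this paper is the exact cancellation \eqref{eq:key}, which we have not seen used for V-nets and which lets the real-valued argument pass to them directly.

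\begin{remark}\label{rmk:sharp}
Both remaining hypotheses are necessary for $\mathcal{H}_\V$ to be dense in $\mathcal{C}(K)$ for every $K$. A network in $\mathcal{H}_\V$ satisfies
\begin{equation}\label{eq:component}
\pi_k\big(\mathcal{N}(\bx)\big)=\sum_{i=1}^M\alpha_i\,\psi\big(\pi_k(\bw_i\cdot\bx)+\pi_k(b_i)\big).
\end{equation}
If \eqref{eq:nondeg} fails for some $k$ and $z\neq0$, then \eqref{eq:component} takes the same value at $\boldsymbol{0}$ and at $(z,0,\ldots,0)$, so density fails on this two-point set. On a segment $\{(t\be_0,0,\ldots,0):t\in I\}$, the right side of \eqref{eq:component} has the form \eqref{eq:TW}, so density on all such segments forces $\psi$ to be a Tauber--Wiener function.
\end{remark}

\section{Examples}\label{sec:examples}

We now look at the argument in three of the algebras studied numerically in \cite{VVV}. The proof above does not depend on this section.

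\subsection{Examples with Two-Dimensional Algebras}

Take the basis $\{1,\ii\}$, and write $w=\omega_0+\omega_1\ii$ and $x=\xi_0+\xi_1\ii$. For the complex numbers, the two instances of \eqref{eq:key} read
\begin{align*}
\exp_\V(wx+\ln2)-\exp_\V(wx)&=\exp(\omega_0\xi_0-\omega_1\xi_1),\\
\exp_\V(wx+\ii\ln2)-\exp_\V(wx)&=\exp(\omega_1\xi_0+\omega_0\xi_1)\,\ii.
\end{align*}
As $w$ varies, the exponentials in either line separate the points of the plane.

For the dual numbers, where $\ii^2=0$, Steps~1 and~2 remain valid. However, the first line now yields only $\exp(\omega_0\xi_0)$, which does not distinguish $0$ from $\ii$. Step~3 thus breaks down for the real part, and by Remark~\ref{rmk:sharp} the class $\mathcal{H}_\V$ is not dense in $\mathcal{C}(\{0,\ii\})$.

\subsection{Example with a Four-Dimensional Algebra}

The quaternions satisfy \eqref{eq:nondeg} in every basis, since $w=\be_kz^{-1}$ gives $\pi_k(wz)=1$. Consider the leaky rectifier $\psi(t)=\max\{t,ct\}$ with $0<c<1$. A continuous function that is not a polynomial is a Tauber--Wiener function \cite[Theorem~1]{Leshno}, so Theorem~\ref{thm:main} applies to quaternion-valued networks with this split activation. The case lies outside \cite[Theorem~1]{VVV}, because $|\psi(t)|\to\infty$ in both directions and distant biases would enlarge the three unwanted components of a neuron.

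\section{Concluding Remarks}\label{sec:conclusion}

The approximation capability of V-nets follows from two properties of the exponential function. Shifting its argument multiplies it by a constant, which allows a difference of two split exponentials to isolate one component. It also turns sums into products, which allows the Stone--Weierstrass theorem to be applied to that component. Each hypothesis is used once: the Tauber--Wiener property to approximate the single function $\exp$, and non-degeneracy to separate points.

Since the proof never examines $\psi$ at infinity, it covers all continuous non-polynomial activation functions. Vieira Neto and Valle recently described the hypercomplex theorem in that generality, with a reference to \cite{VVV} and no separate proof \cite[Section~2.2]{Ghost}. Theorem~\ref{thm:main} justifies their formulation.

\appendix

\section{Comparison with Proofs from the Literature}\label{sec:comparison}

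The table below shows how each task is handled in \cite{VVV} and in Section~\ref{sec:uat}. The tensor proof of \cite{NK} handles the first two tasks in the same way as \cite{VVV}.

\begin{center}
\small
\begin{tabular}{p{0.22\textwidth}p{0.36\textwidth}p{0.30\textwidth}}
\toprule
\textbf{Task} & \textbf{Proof in \cite{VVV}} & \textbf{Present proof}\\
\midrule
Passing to several variables & Quotes the multivariate theorem for real-valued networks & Quotes the Stone--Weierstrass theorem\\
\addlinespace
Using non-degeneracy & Proves a lemma representing every linear functional as $\pi_k(\bw\cdot\bx)$ & Applies the definition to two points\\
\addlinespace
Removing unwanted components & Assumes a zero limit for $\psi$, sends biases to infinity, and bounds a remainder & Uses the identity \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{center}

The multivariate theorem for real-valued networks with a Tauber--Wiener activation function, which is the starting point of \cite{VVV}, is obtained here as the case $\V=\R$ of Theorem~\ref{thm:main}.

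\end{document}
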